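\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{mytheorem}{Proposition}
\newtheorem{mylemma}{Lemma}
\newtheorem{myfact}{Fact}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Canon}{\mbox{\sc Canon}}
\newcommand{\Probe}{\mbox{\sc Probe}}
\newcommand{\Iso}{\mbox{\sc Iso}}
\newcommand{\Pack}{\mbox{\sc Pack}}

\begin{document}

\title{Breaking Symmetry in Quasipolynomial Time\\ with Simple Orderings and Free Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
One way to break symmetry is to keep only the smallest assignment in each
symmetry class. Narodytska and Walsh call an ordering simple if we can pass
between an assignment and its position in polynomial time. They proved that
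row and column symmetry is NP-hard to break with the Gray code and Snake-Lex
orderings, and conjectured that other simple orderings are intractable too.
We prove that this barrier falls once we add polynomially many free
variables, that is, variables that occur in no constraint. For every group of
variable symmetries, there is then a simple ordering under which the smallest
assignment in any class can be found in quasipolynomial time. This problem is
therefore not NP-hard unless all of NP can be solved in quasipolynomial time.
By contrast, appending free variables leaves the lexicographical, Gray code
and Snake-Lex orderings NP-hard. We obtain the same upper bound for row and
column symmetry alone on matrices padded with a large enough identity block.
The conjecture for matrices without padding is not settled here.
\end{abstract}

\section{Introduction}

Constraint models often contain interchangeable objects. In a rostering
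problem, for instance, we can swap two nurses who have the same skills. To
avoid visiting every copy of a solution, we can fix a total ordering on
assignments and keep only the smallest member, or {\em leader}, of each
symmetry class. With the lexicographical ordering, finding leaders is NP-hard
\cite{bl83,cglr96}.

Narodytska and Walsh \cite{nw13} asked whether another ordering can do
better. They considered {\em simple} orderings, in which both the position of
an assignment and the assignment at a position can be computed in polynomial
time. They showed that every simple ordering is NP-hard for some group. That
group is built from the ordering, and it permutes complete assignments rather
than variables. They also showed that the Gray code and Snake-Lex orderings
are NP-hard for the row and column symmetry of a matrix, and conjectured that
other simple orderings are intractable there as well. A modeller, however,
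starts from the group and then picks the ordering. Is there a good simple
ordering for every group?

For groups with bounded composition factors, it is enough to re-order the
variables \cite{bl83,lr04}. Row and column symmetry is not of this kind. For
arbitrary groups, Babai showed how to test whether two assignments are
symmetric in quasipolynomial time \cite{babai16}, and outlined how to compute
a canonical member of each class within the same bound \cite{babai19}. Recent
preprints give faster isomorphism tests \cite{hj26,cl26}. Anders, Brenner and
Rattan \cite{abr24} used canonical forms to obtain complete symmetry breaking
circuits of quasipolynomial size. They also showed that generating such
circuits in polynomial time would put graph isomorphism in coNP. These
results do not supply a simple ordering. We can declare that canonical forms
come first, but the quasipolynomial algorithm is then needed merely to compare
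two assignments.

We show that a good simple ordering exists for every group of variable
symmetries, provided that the model is given polynomially many {\em free}
variables. These occur in no constraint of the problem, so they leave the
number of symmetry classes of solutions unchanged. Positions in our ordering
are computed in polynomial time and leaders in quasipolynomial time
(Proposition~\ref{p:main}). We know of no published ordering for general
groups, with or without extra variables, that has both polynomial time
comparisons and quasipolynomial time leaders. Extra variables have been used
to encode orderings in proof logging \cite{aux25}, but there they are
functions of the other variables. The free variables are a real restriction
on our result, and we do not refute the conjecture as it was stated.

The proof is in three steps. First, we let the free variables describe one
run of a nondeterministic procedure. The ordering replays this run and
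prefers runs that guess well. This uses Krentel's idea of simulating an
oracle by optimisation \cite{krentel88}, with the extra demand that the
optimum be tractable. Second, we replace Babai's Design Lemma. That lemma
inspects every tuple of a relation of logarithmic arity, whereas a run of
polynomial length can exhibit only polynomially many tuples. We show that
fractional packings extract enough information. Third, we cut off the growth
of Babai's local certificates early, so that a single run has polynomial
length, and we show how to make progress when the cut-off is reached. The
recursion on orbits and blocks is due to Luks \cite{luks82,bl83}, and the
group theory that we need is taken from \cite{babai16}.

\section{Background}

We consider Boolean variables indexed by the {\em points}
$\Omega=\{1,\ldots,n\}$, and a group $G$ of permutations of $\Omega$, the
{\em variable symmetries}. Symmetries that permute the variable-value pairs
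of a finite domain model take this form once each pair has its own Boolean
variable. Groups act on the right: the assignment $x^g$ gives the point $i^g$
the value that $x$ gives $i$. We write $x^G$ for the class of $x$, and $x|W$
for the restriction of $x$ to $W\subseteq\Omega$.

Flipping a free variable is a symmetry. With $p$ free variables, the class of
an assignment $(x,z)$ is therefore $x^G\times\{0,1\}^p$. A family of
orderings $\preceq_G$ is {\em simple} if, given generators of $G$, we can
compute the position of an assignment and the assignment at a position in
polynomial time. {\em Quasipolynomial} means $2^{(\log n)^{O(1)}}$. All
implied constants are absolute. Throughout,
$$k=\lceil\log_2 n\rceil+9,\qquad \delta=1/(8k^4).$$

Orbits, blocks, orders, membership, pointwise stabilisers, images and
preimages under an action, and the lexicographically least element of a coset
can be computed in polynomial time \cite{seress03}. We represent a group by
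its {\em standard generators}: for each $i$ and $j$, the least element, if
any, that fixes $1,\ldots,i-1$ and maps $i$ to $j$. Whatever we compute from
a group then depends only on the group.

We use four known results. We also use the fact that a finite 6-transitive
group contains the alternating group \cite{cameron81}. Our proofs thus depend
on the classification of finite simple groups.

\begin{myfact}[String isomorphism \cite{babai16}]\label{f:si}
Given a group $H$, an $H$-invariant set $W$ and assignments $x$ and $y$, the
set of $h\in H$ with $x^h|W=y|W$ is empty or a coset, and can be computed in
quasipolynomial time.
\end{myfact}

\begin{myfact}[Primitive groups \cite{cameron81,maroti02}, as used in
\cite{babai16,helfgott17}]\label{f:cam}
Let $V$ be an orbit of $H$ and ${\cal B}$ an $H$-invariant partition of $V$
with at least two blocks. In polynomial time we can find $H'\leq H$ of index
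$n^{O(\log n)}$, and an $H'$-invariant partition ${\cal B}'$ of $V$ into at
least two blocks of equal size, each a union of blocks of ${\cal B}$, such
that one of the following holds. Either $H'$ maps each block of ${\cal B}'$
to itself, or $H'$ acts on ${\cal B}'$ as $\Alt(\Gamma)$ acts on the
$r$-subsets of $\Gamma=\{1,\ldots,m\}$, where $5\leq m\leq n$ and
$1\leq r\leq m/2$. In the second case we can also compute the surjection
$\varphi:H'\to\Alt(\Gamma)$.
\end{myfact}

We call the elements of $\Gamma$ {\em labels}. Given a homomorphism
$\psi:K\to\Sym(k)$, a point is {\em affected} by $K$ if the image of its
stabiliser in $K$ does not contain $\Alt(k)$.

\begin{myfact}[Unaffected stabilisers \cite{babai16}]\label{f:usl}
Let $K$ be a permutation group on at most $n$ points, let
$k>\max(8,2+\log_2 n)$, and suppose $\psi(K)\supseteq\Alt(k)$. Then the image
of the subgroup that fixes every unaffected point also contains $\Alt(k)$.
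\end{myfact}

A {\em coherent configuration} colours the ordered pairs of a set so that the
colour of $(a,b)$ determines three things: whether $a=b$, the colour of
$(b,a)$, and the number of $c$ for which $(a,c)$ and $(c,b)$ have any two
given colours. Its {\em fibres} are the sets of elements $a$ on which the
colour of $(a,a)$ is the same. The Weisfeiler-Leman algorithm refines any
list of unary and binary relations to a coherent configuration with ordered
colours. It runs in polynomial time and commutes with isomorphisms. A
configuration with one fibre is {\em trivial} if it has one colour off the
diagonal. It is {\em uniprimitive} if it is not trivial and each colour off
the diagonal forms a connected graph. The {\em Johnson scheme} $J(s,t)$
colours pairs of $t$-subsets of an $s$-set by the size of their intersection.

\begin{myfact}[Split-or-Johnson \cite{babai16}, with the polynomial time
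bound of Theorem 5.3 of \cite{helfgott17}]\label{f:soj}
There is a polynomial time algorithm that takes a uniprimitive configuration
on $m$ elements, makes a sequence of choices, and outputs one of the
following:
\begin{enumerate}
\item[(a)] a colouring with ordered colours, each divided into cells of equal
size, such that a cell has at most $3m/4$ elements and a colour has at most
$m/2$ cells;
\item[(b)] a Johnson scheme $J(s,t)$ with $2\leq t\leq s/2$ on at least
$3m/4$ of the elements.
\end{enumerate}
There are quasipolynomially many sequences of choices. An isomorphism between
two inputs maps the set of possible outputs of one onto that of the other.
\end{myfact}

The choices here are the objects that the algorithm individualises. In
\cite{helfgott17} their cost is expressed as the index, $m^{O(\log m)}$, of
the subgroup that fixes them.

\section{Ordering the Runs of a Procedure}

Our procedures may {\em choose} an option from a non-empty set, call other
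procedures, and ask the two {\em queries} defined below. The options at a
choice can always be recognised in polynomial time and listed in
quasipolynomial time. A query guesses its answer, and rejects if the guess
fails a check.

A run writes two strings. The {\em certificate} records its choices and
guesses, so that the run can be replayed. The {\em log} records what is
printed. A query prints a measure of its guess. A procedure prints its result
just before it returns. Choices are not printed. The part of either string
written by one call or query is enclosed in brackets, so no such part is a
proper prefix of another.

A run of a call or query is {\em best} if its log is lexicographically least
among the runs that terminate without rejecting. A run of a call is
{\em good} if every call and query that it makes directly is given a best
run. A good run may make any choices of its own.

The first query is $\Iso(H,W,x,y)$. It is asked only when $W$ is
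$H$-invariant and $x^h|W=y$ for some $h\in H$. It guesses the standard
generators of a group $B$, and an element $h$. It checks that $B\leq H$, that
$B$ preserves $y$, that $h\in H$, that $x^h|W=y$, and that $h$ is least in
$hB$. It prints $n!-|B|$ in fixed width and returns $(B,h)$. There is exactly
one best run. In it, $B$ is the full stabiliser of $y$ in $H$. By
Fact~\ref{f:si} we can find this run in quasipolynomial time.

The second query concerns {\em relations}. A relation is a set of tuples of
distinct labels, all of the same length between 1 and $k$. A {\em packing} of
a relation $C$ gives non-negative weights to its tuples so that the tuples
containing any one label have total weight at most 1. We write $\nu(C)$ for
the largest total weight of a packing. Our relations are too large to list in
polynomial time, but they are {\em certifiable}. This means that membership
has witnesses of fixed polynomial length that can be checked in polynomial
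time, and that in quasipolynomial time we can decide membership and find the
least witness.

The query $\Pack$ takes polynomially many certifiable relations. For each, it
guesses an increasing list of at most $m$ tuples, each followed by a positive
weight, and after the list a witness for each tuple. It checks that this is a
packing. It returns the totals, and prints them {\em sorted} in decreasing
order. Each weight and each total must be a fraction $v\in[0,n]$ with
denominator at most $n!$. We write $v$ in fixed width as
$\lfloor(n-v)\,n!^2\rfloor$ followed by its reduced numerator and
denominator. Larger fractions are then lexicographically smaller.

\begin{mylemma}\label{l:pack}
The best runs of $\Pack$ are those that return $\nu(C)$ for every relation
$C$ in its input. The least certificate of a best run can be found in
quasipolynomial time.
\end{mylemma}
\myproof
Among the optimal packings of $C$, take the one whose vector of weights is
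lexicographically greatest. We can find it by solving quasipolynomially many
linear programs with at most $m^k$ variables. It is a vertex of the polytope
of packings. It therefore has at most $m$ non-zero weights, and by Cramer's
rule they have a common denominator of at most $m!$. So it is a legal guess.
No guess has total above $\nu(C)$. Hence the sorted list of totals is best
exactly when every total is optimal.

Of two optimal lists, neither is a proper prefix of the other. At their first
difference, the smaller list has an earlier tuple or a larger weight, so its
vector of weights is lexicographically greater. The least certificate
therefore uses the packing above for each relation, with the least witnesses.
\myqed

\begin{mylemma}\label{l:best}
Consider a call of bounded recursion depth. Suppose that its good runs
terminate without rejecting whatever they choose, and that the same holds
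recursively for the calls that they make. Then every best run is good, and
all best runs return the same result. We can find the least certificate of a
best run by trying every sequence of choices, giving each inner call and
query its least best certificate, and comparing the resulting runs by log and
then by certificate.
\end{mylemma}
\myproof
We use induction on the depth. Suppose a run is not good. Replace its first
inner run that is not best by a best one, and continue as a good run. The two
logs agree before this bracketed part, and the new part is smaller and is not
a prefix of the old. So the original run was not best. All best runs return
the same result because the result is printed. Finally, good runs with the
same choices make the same inner calls and queries, and have the same log.
Their certificates differ only in the bracketed parts, and these can be
minimised independently.
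\myqed

\section{Splitting a Set of Labels}

The hard case for us is the alternating group in Fact~\ref{f:cam}. In this
section we assume that $m>64k^6$. We look for a structure on $\Gamma$ that
has much less symmetry and is easy to handle. A {\em split} is one of the
following:
\begin{enumerate}
\item[(a)] a colouring of $\Gamma$ with ordered colours, each divided into
cells of equal size, such that a cell has at most $(1-\delta)m$ labels and a
colour has at most $(1-\delta)m$ cells;
\item[(b)] a Johnson scheme $J(s,t)$ with $2\leq t\leq s/2$ on at least $m/2$
labels.
\end{enumerate}
For example, a set of between $\delta m$ and $(1-\delta)m$ labels, together
with its complement, is a split. The isomorphisms between two splits can be
computed in polynomial time (see \cite{babai16} for Johnson schemes). The
automorphism group of a split is built by direct and wreath products from
symmetric groups of degree at most $(1-\delta)m$. Hence, if $\Alt(m')$ with
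$m'\geq5$ is a quotient of one of its subgroups, then $m'\leq(1-\delta)m$.

The {\em routines} below are executed inside a procedure, and do not print
their output. A routine is {\em equivariant} if permuting the labels of its
input permutes its possible outputs in the same way and leaves the log that
goes with each output unchanged. This refers to good runs only. Each routine
in this section takes polynomial time per run and has quasipolynomially many
sequences of choices.

Given some relations on $\Gamma$, a {\em twin set} is a set of labels every
permutation of which preserves all the relations. The next lemma is a
standard step in \cite{babai16}. We prove it because our threshold depends on
$n$.

\begin{mylemma}\label{l:binary}
There is an equivariant routine that outputs a split when given explicit
unary and binary relations with no twin set of $(1-\delta)m$ or more labels.
\end{mylemma}
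\myproof
Refine the relations to a coherent configuration. If no fibre has more than
$(1-\delta)m$ labels, the fibres form a split. Otherwise let $F$ be the large
fibre. If some colour off the diagonal is disconnected on $F$, take the first
such colour. Its components have equal size, between 2 and $|F|/2$, and we
use them as the cells of $F$. If the configuration on $F$ is uniprimitive, we
apply Fact~\ref{f:soj}. In both cases we get a split, adding
$\Gamma\setminus F$ as one more colour where needed.

It remains to rule out a trivial configuration on $F$. Let $M$ be the 0/1
matrix of a colour between $F$ and another fibre. By coherence,
$MM^T=\alpha I+\beta J$ with $\alpha,\beta\geq0$, where $J$ is the all-ones
matrix. The other fibre is smaller than $F$, so $MM^T$ is singular and
$\alpha=0$. All rows of $M$ are therefore equal. As this holds for every such
colour, $F$ is a twin set. This is a contradiction.
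\myqed

We next show that a relation with a small packing number has a small cover
that can be defined from packing numbers alone. Write $C-Z$ for the tuples of
$C$ that avoid the set $Z$, and let
$$D(C)=\{a\in\Gamma\ |\ \nu(C-\{a\})\leq\nu(C)-1/k\}.$$

\begin{mylemma}\label{l:cover}
For every $Z$ we have $\nu(C-Z)\geq\nu(C)-|Z|$. Every tuple of $C$ meets
$D(C)$, every label of $D(C)$ occurs in $C$, and $|D(C)|\leq k^2\nu(C)$.
\end{mylemma}
\myproof
Fix an optimal packing, and let $l_a\leq1$ be the weight of the tuples that
contain $a$. Deleting the tuples that meet $Z$ loses at most
$\sum_{a\in Z}l_a$, which gives the first claim. It also shows that
$l_a\geq1/k$ for $a\in D(C)$. Since $\sum_a l_a\leq k\nu(C)$, the last two
claims follow.

By duality, there are $z_a\geq0$ with sum $\nu(C)$ that add up to at least 1
on each tuple. Dropping $z_a$ leaves a dual solution for $C-\{a\}$, so
$\nu(C-\{a\})\leq\nu(C)-z_a$. Each tuple has a label with $z_a\geq1/k$, and
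this label is in $D(C)$.
\myqed

We call $C$ {\em robust} if $\nu(C)>\delta m$. The following lemma takes the
place of the Design Lemma. Its routine never has to certify that a tuple is
absent from a relation.

\begin{mylemma}\label{l:two}
There is an equivariant routine that outputs a split when given two disjoint,
robust and certifiable relations $C_1$ and $C_2$ of length $k$.
\end{mylemma}
\myproof
For a tuple $e$, let $C_i(e)$ be the set of tuples that complete $e$ to a
member of $C_i$. These relations are certifiable, and remain so when we
delete the tuples containing a given label. We start with $e$ empty, and keep
$C_1(e)$ and $C_2(e)$ robust. If $e$ has length $k-1$, they are disjoint sets
of more than $\delta m$ labels each, so $C_1(e)$ gives a split. Otherwise one
$\Pack$ query gives $\nu(C_i(ea))$ for both $i$ and all labels $a$. If some
$a$ makes both relations robust, we choose such an $a$, append it to $e$, and
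repeat.

Suppose there is no such $a$. Let $N_i$ be the set of labels $a$ for which
$C_i(ea)$ is not robust, so that $N_1\cup N_2=\Gamma$. With one more $\Pack$
query we compute
$$E_i=\{(a,b)\ |\ a\in N_i,\ b\in D(C_i(ea))\}.$$
We claim that Lemma~\ref{l:binary} applies to $N_1,N_2,E_1,E_2$. Suppose $F$
is a twin set with $|F|\geq(1-\delta)m$. Then $F\subseteq N_i$ for some $i$.
For $a\in F$, the set $D(C_i(ea))$ omits $a$ and contains all or none of
$F\setminus\{a\}$. It has at most $k^2\delta m<|F|-1$ labels, so it avoids
$F$. Now take any tuple of $C_i(e)$. If its first label $a$ lies in $F$, then
a later label lies in $D(C_i(ea))$, and hence outside $F$. So every tuple of
$C_i(e)$ meets $\Gamma\setminus F$. This gives $\nu(C_i(e))\leq\delta m$, a
contradiction.

The routine prints only sorted lists of packing numbers, and these do not
change when the labels are permuted. It is therefore equivariant.
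\myqed

\section{Breaking Variable Symmetry}

We now give a procedure $\Canon(H,W,x)$, where $W$ is a non-empty
$H$-invariant set of points. It returns $x^h|W$ for some $h\in H$. We will
show that its good runs have polynomial length, and that its best log depends
only on $H$, $W$ and the class of $x|W$.

\subsection{The Main Procedure}

The procedure updates its own copies of $H$ and $x$ with three operations.

To {\em descend} to a subgroup $H'$, we choose a coset $hH'$ in $H$, given by
its least element $h$, and replace $(H,x)$ by $(H',x^h)$.

To {\em settle} an $H$-invariant set $O$, we call $\Canon(H,O,x)$ to get $y$,
ask $\Iso(H,O,x,y)$ to get $(B,h)$, and replace $(H,x)$ by $(B,x^h)$. Later
operations use only elements of $B$, so $x|O$ stays equal to $y$.

To {\em align} a split $S$, given a surjection $\varphi:H\to\Alt(\Gamma)$, we
build a copy $S^*$ of $S$ that depends only on its parameters. These are the
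number and size of the cells of each colour, or the pair $(s,t)$. If no even
permutation maps $S$ to $S^*$, we exchange labels 1 and 2 in $S^*$. We then
compute some $h\in H$ such that $\varphi(h)$ maps $S$ to $S^*$. We replace
$x$ by $x^h$, and $H$ by the subgroup that preserves $S^*$.

If $|W|=1$, then $\Canon$ returns $x|W$. Otherwise it starts with ${\cal B}$
the partition of $W$ into single points, and proceeds as follows.
\begin{enumerate}
\item While $H$ has an orbit $V\subseteq W$ with $|V|>2|W|/3$:
\begin{enumerate}
\item Restrict ${\cal B}$ to $V$ and apply Fact~\ref{f:cam}. Replace
${\cal B}$ by ${\cal B}'$ and descend to $H'$.
\item If we obtained $\varphi$ and $m\leq64k^6$, descend to the kernel of
$\varphi$.
\item If we obtained $\varphi$ and $m>64k^6$, find a split by
Lemma~\ref{l:split} and align it.
\end{enumerate}
\item List the orbits of $H$ on $W$ by their least points, and settle each in
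turn.
\item Return $x|W$.
\end{enumerate}
The blocks produced in step 1(a) have at most $|W|/2$ points. The next orbit
$V$ therefore meets at least two of them, as Fact~\ref{f:cam} requires. For
the same reason, a round that does not use step 1(c) is the last.

\subsection{Probing a Few Labels}

To find a split, we examine $x$ around a few labels. The procedure
$\Probe(H,W,x,\varphi,Z)$ takes a set $Z$ of fewer than $\delta m$ labels to
avoid. It follows Babai's construction of local certificates \cite{babai16},
except for the cut-off in step 2(c). It too works on its own copy of $x$.
\begin{enumerate}
\item Choose a set $T$ of $k$ labels outside $Z$. Compute some $h\in H$ such
that $\varphi(h)$ maps $T$ to $\{1,\ldots,k\}$, and replace $x$ by $x^h$. Let
$K$ be the subgroup of $H$ that maps this set of labels to itself, and let
$\psi:K\to\Sym(k)$ be its action on them. Let $U=\emptyset$.
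\item Repeat:
\begin{enumerate}
\item If $\psi(K)\not\supseteq\Alt(k)$, stop. The probe is {\em asymmetric}.
\item If every point of $W$ affected by $K$ lies in $U$, stop. The probe is
{\em full}.
\item If some $K$-orbit of affected points in $W$ has size above
$|W|/\sqrt m$, stop. The probe is {\em wide}.
\item List the $K$-orbits of affected points in $W\setminus U$ by their least
points. Settle each in turn, with $K$ in the role of $H$, and add it to $U$.
\end{enumerate}
\item Return the list $O_1,\ldots,O_j$ of settled sets, the assignment
$y=x|U$, and $K$.
\end{enumerate}

We call this result a {\em pattern}. Let $x$ again be the assignment of the
caller. An {\em embedding} of the pattern is an element $h\in H$ with
$x^h|U=y$. We write $t(h)$ for the tuple of labels that $\varphi(h)$ maps to
$(1,\ldots,k)$.

\begin{mylemma}\label{l:embed}
Consider the pattern returned by a good run of $\Probe$, and any set $T$ of
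$k$ labels. The embeddings that map $T$ to $\{1,\ldots,k\}$ form either the
empty set or a coset $hK$. We can compute this set in quasipolynomial time.
\end{mylemma}
\myproof
Let $K_0$ be the initial value of $K$, and $K_i$ its value after $O_i$ is
settled. Then $O_i$ is $K_{i-1}$-invariant, and $K_i$ is the stabiliser of
$y|O_i$ in $K_{i-1}$. The elements of $H$ that map $T$ to $\{1,\ldots,k\}$
form a coset of $K_0$. Suppose that those among them that make $x$ agree with
$y$ on $O_1,\ldots,O_{i-1}$ form a coset $hK_{i-1}$. Those that also give
agreement on $O_i$ are the $hg$ with $g\in K_{i-1}$ and
$(x^h)^g|O_i=y|O_i$. They form the empty set or a coset of $K_i$, which
Fact~\ref{f:si} computes.
\myqed

\begin{mylemma}\label{l:split}
There is a routine for step 1(c) of $\Canon$ whose good runs output a split.
It calls $\Probe$ at most $m$ times, takes polynomial time per run apart from
these calls, and has quasipolynomially many sequences of choices.
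\end{mylemma}
\myproof
We start with $Z=\emptyset$ and call $\Probe$. Let $C$ consist of the tuples
$t(h)$ that avoid $Z$, where $h$ ranges over the embeddings of the pattern.
This relation is certifiable by Lemma~\ref{l:embed}, with $h$ as the witness.
It is not empty, since it contains an ordering of the set that the probe
chose.

Suppose $\nu(C)\leq2k^2\delta m$. By Lemma~\ref{l:cover}, $D(C)$ is a
non-empty set of at most $m/4$ labels outside $Z$. We add it to $Z$. If now
$|Z|\geq\delta m$, then $Z$ gives a split. If not, we call $\Probe$ again.
After at most $m$ calls, we have either a split or a pattern with
$$\nu(C)>2k^2\delta m.$$
There are then three cases. We write $C^\pi$ for the result of permuting the
coordinates of $C$ by $\pi\in\Sym(k)$. Note that $\nu(C^\pi)=\nu(C)$.

\smallskip\noindent
(Asymmetric) Let $\pi$ be the first adjacent transposition outside $\psi(K)$.
By Lemma~\ref{l:embed}, two tuples of $C$ on the same set of labels differ by
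a permutation of coordinates in $\psi(K)$. Hence $C$ and $C^\pi$ are
disjoint. Both are robust, so we apply Lemma~\ref{l:two}.

\smallskip\noindent
(Wide) Let $u$ be the least affected point of $W$ whose $K$-orbit $O$ has
size above $|W|/\sqrt m$. Let $\pi$ be the first adjacent transposition
outside $\psi(K_u)$, where $K_u$ is the stabiliser of $u$. For $w\in W$, let
$C_w$ consist of the tuples $t(h)$ that avoid $Z$, where $h$ ranges over the
embeddings with $w^h=u$. This relation is again certifiable. Two such
embeddings on the same set of labels differ by an element of $K_u$, so $C_w$
and $C_w^\pi$ are disjoint. If some $C_w$ is robust, we choose one and apply
Lemma~\ref{l:two}.

Otherwise we compute all the sets $D_w=D(C_w)$. Each has at most
$k^2\delta m\leq m/8$ labels. Let $A_1$ consist of the $k$-tuples of distinct
labels that lie inside some $D_w$, and $A_2$ of all the others. These
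relations are disjoint, and membership can be decided in polynomial time. We
show that both are robust, so that Lemma~\ref{l:two} applies.

The relation $A_1$ contains at most a fraction $n8^{-k}\leq1/2$ of all
$k$-tuples of distinct labels. Spreading a weight of $m/k$ evenly over all
these tuples gives a packing. Hence $\nu(A_2)\geq m/(2k)>\delta m$.

Suppose $A_1$ is not robust, and let $Y=D(A_1)$. Then $|Y|\leq k^2\delta m$.
Since $Y$ meets every tuple of $A_1$, we have $|D_w\setminus Y|<k$ for all
$w$. Every tuple of $C_w-Y$ meets $D_w\setminus Y$, so $\nu(C_w-Y)<k$. On the
other hand, $C-Y$ has a packing of weight above $k^2\delta m$. Consider a
tuple $t(h)$ in this packing. For each of the $|O|$ points $w$ with
$w^h\in O$, some element of $hK$ maps $w$ to $u$, so some re-ordering of
$t(h)$ lies in $C_w-Y$. Averaging over $w\in W$, we find a point $w$ with
$$\nu(C_w-Y)>k^2\delta m\,\frac{|O|}{|W|}>\frac{\sqrt m}{8k^2}>k.$$
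This is a contradiction.

\smallskip\noindent
(Full) Here we argue as in \cite{babai16}. We ask $\Iso(H,W,x,x|W)$ to get
the stabiliser of $x|W$ in $H$. Let $P$ be its image under $\varphi$. Since
$\varphi$ is determined by the action on $W$, Fact~\ref{f:usl} applies to the
group that $K$ induces on $W$. So the subgroup $L\leq K$ that fixes each
point of $W\setminus U$ has $\psi(L)\supseteq\Alt(k)$. For any embedding $h$,
the group $L$ preserves $x^h|W$, and hence $hLh^{-1}$ preserves $x|W$. Thus
$P$ moves every label that occurs in $C$. There are more than $\delta m$ such
labels.

Suppose each orbit of $P$ has fewer than $(1-\delta)m$ labels. A twin set for
the relation of being in the same orbit lies in one orbit or consists of
fixed labels. Lemma~\ref{l:binary} therefore applies to this relation.

Otherwise let $F$ be the large orbit. If $P$ induces at least $\Alt(F)$, we
output the split given by the first $\lfloor|F|/2\rfloor$ labels of $F$. If
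not, $P$ is $d$-transitive but not $(d+1)$-transitive on $F$, for some $d$
between 1 and 5. We choose distinct labels $s_1,\ldots,s_{d-1},a,b$ in $F$.
Let $R$ be the orbit of $(a,b)$ under the subgroup of $P$ that fixes each
$s_i$. On $F\setminus\{s_1,\ldots,s_{d-1}\}$, the digraph $R$ is
vertex-transitive, and is neither empty nor complete. Its maximal twin sets
there have equal size, and so have at most $m/2$ labels. The other labels are
isolated, and there are at most $\delta m+4$ of them. We apply
Lemma~\ref{l:binary} to $R$.

\smallskip
Whenever we need a packing number for every label or every point, we use a
single $\Pack$ query. The choices made inside $\Probe$ belong to those calls.
The routine itself chooses at most one point and six labels, besides the
choices in one use of Lemma~\ref{l:binary} or~\ref{l:two}.
\myqed

\subsection{Complexity}

\begin{mylemma}\label{l:size}
Every good run of $\Canon$ terminates in polynomial time without rejecting.
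The least certificate of a best run can be found in quasipolynomial time.
\end{mylemma}
\myproof
After step 1(c), the group induced on ${\cal B}$ is isomorphic to a group of
automorphisms of a split. Any alternating group obtained in the next round is
a quotient of one of its subgroups. So $m$ falls by a factor of at least
$1-\delta$ in each round, and there are $O(\delta^{-1}\log n)$ rounds. One
call of $\Canon$ therefore has quasipolynomially many sequences of choices,
and does polynomial work apart from its inner calls. The same is true of
$\Probe$, as $U$ grows in each round. Every set settled within a call on $W$
has at most $2|W|/3$ points. By induction on $|W|$, good runs terminate
without rejecting, and Lemma~\ref{l:best} applies.

We claim that a good run with $|W|=s$ contains at most $s^7$ calls of
$\Canon$, counting itself. This is clear for $s=1$. For $s\geq2$ we use
induction. The sets settled in step 2 are disjoint and have size at most
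$2s/3$. They account for at most $s(2s/3)^6<s^7/10$ calls. The sets settled
in one probe are disjoint and have size at most $s/\sqrt m$. They account for
at most $s(s/\sqrt m)^6=s^7/m^3$ calls. A round has at most $m$ probes, and
different rounds have different values of $m$. All the probes together
therefore account for at most
$$\sum_{m>64k^6}s^7/m^2<s^7/10$$
calls. The total is at most $1+s^7/5\leq s^7$. Hence a good run takes
polynomial time.

Finally, the search in Lemma~\ref{l:best} has depth $O(\log n)$ and
quasipolynomial branching. Each query costs quasipolynomial time by
Fact~\ref{f:si} and Lemma~\ref{l:pack}. The whole search is thus
quasipolynomial.
\myqed

\begin{mylemma}\label{l:inv}
If $x'|W=x^g|W$ for some $g\in H$, then $\Canon(H,W,x)$ and $\Canon(H,W,x')$
have the same best log, and so their best runs return the same result.
\end{mylemma}
\myproof
We use induction on $|W|$, the case $|W|=1$ being clear. Given a good run on
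$x$, we build a good run on $x'$ with the same log. By symmetry, this is
enough. We keep the two runs in step, with the same $H$ and ${\cal B}$, and
with $x'|W=x^g|W$ for some $g$ in the current group $H$. When the runs apply
elements $h$ and $h'$, the new assignments are related by $h^{-1}gh'$. We
must check that this element lies in the new group.

When the first run descends using $hH'$, the second uses $g^{-1}hH'$. When a
set is settled, the two inner calls have the same log and result $y$ by
induction. The two $\Iso$ queries then give the same group $B$. The element
$h^{-1}gh'$ preserves $y$, so it lies in $B$. When splits $S$ and
$S^{\varphi(g)}$ are aligned, both runs use the same $S^*$ because
$\varphi(g)$ is even, and $h^{-1}gh'$ preserves $S^*$.

It remains to match the two splits. Suppose the first run probes with $Z$ and
the second with $Z^{\varphi(g)}$. We pair the choice $T$ with
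$T^{\varphi(g)}$. After step 1 of $\Probe$, the two assignments are related
by an element of $K$. The argument for settling shows that the two probes
have the same log. So their best runs have the same log and return the same
pattern. Its embeddings correspond under $h\mapsto g^{-1}h$. Thus
$\varphi(g)$ maps $C$, $D(C)$ and $C_w$ in the first run to $C$, $D(C)$ and
$C_{w^g}$ in the second, and conjugates one group $P$ to the other. The
queries print group orders and sorted packing numbers, and these agree. The
routines of Lemmas~\ref{l:binary} and~\ref{l:two} are equivariant. Hence, if
the first run outputs $S$, the second can output $S^{\varphi(g)}$ with the
same log.

The one exception is when we output the first half of $F$. In that case $P$
is transitive on the subsets of $F$ of this size. So there is an $f\in H$
that preserves $x|W$ and for which $\varphi(fg)$ maps the first split to the
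second. We replace $g$ by $fg$.

After step 2 the two assignments agree on every settled set, so both runs
print the same result.
\myqed

We can now build the ordering.

\begin{mytheorem}\label{p:main}
There is a polynomial $p$ such that, for every group $G$ of variable
symmetries on $n$ Boolean variables, there is a simple ordering $\preceq_G$
on the assignments to these variables and $p(n)$ free variables with the
following property. Given generators of $G$ and any assignment, we can find
the smallest assignment in its symmetry class in time $2^{(\log n)^{O(1)}}$.
\end{mytheorem}
\myproof
We write logs and certificates in binary, using a fixed width code that
preserves their order. By Lemma~\ref{l:size}, some polynomial $\ell=\ell(n)$
bounds the running time of a good run of $\Canon(G,\Omega,y)$ and the lengths
of both its strings. We pad both strings to $\ell$ bits with zeros. This
preserves their order, since none is a proper prefix of another. Call $(y,w)$
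{\em valid} if $w$ is the certificate of a run of $\Canon(G,\Omega,y)$ that
stays within these bounds and returns $y$ itself. The run need not be good.
Let $\Lambda(y,w)$ be its log. By replaying the run, we can test validity and
compute $\Lambda(y,w)$ in polynomial time.

Let $p(n)=2\ell+n$. For each valid pair with $y\neq0^n$, we exchange the two
assignments
$$(\,y,\ w\,0^{\ell+n}\,)\qquad\mbox{and}\qquad(\,0^n,\ \Lambda(y,w)\,y\,w\,).$$
These exchanges are disjoint, so they define an involution $\theta$. It can
be computed in polynomial time, as we can read $y$ and $w$ off either side.
We define the position of an assignment $A$ to be the number written in
binary as $\theta(A)$. The assignment at a given position is found by
applying $\theta$ again. The ordering is therefore simple.

The leader of the class $\{0^n\}\times\{0,1\}^{p(n)}$ is the all-zero
assignment, which $\theta$ fixes. Now consider the class of $(x,z)$ with
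$x\neq0^n$. Its members whose positions begin with $n$ zeros are exactly the
$(y,w\,0^{\ell+n})$ with $y\in x^G$ and $(y,w)$ valid. They precede all other
members, and are ordered by log, then by $y$, and then by $w$.

By Lemma~\ref{l:inv}, all $y\in x^G$ have the same best log $\Lambda^*$, and
their best runs return the same $y^*\in x^G$. No valid pair in the class has
a log below $\Lambda^*$. A valid pair with log $\Lambda^*$ describes a best
run, so it has $y=y^*$. Conversely, every best run on $y^*$ gives a valid
pair. Hence the leader is $(y^*,w^*0^{\ell+n})$, where $w^*$ is the least
certificate of a best run on $y^*$. We apply Lemma~\ref{l:size} to $x$ to
find $y^*$, and then to $y^*$ to find $w^*$.
\myqed

It follows that neither finding nor recognising these leaders is NP-hard,
unless every problem in NP has a quasipolynomial time algorithm. The
constraints $A\preceq_G\sigma(A)$, one for each symmetry $\sigma$, leave
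exactly one solution for each class of solutions of the original model. Each
of them is a circuit of polynomial size. If $A$ is not a leader, then
Proposition~\ref{p:main} and Fact~\ref{f:si} find a violated one in
quasipolynomial time. Reducing this time to a polynomial would put graph
isomorphism in P, since two graphs are isomorphic exactly when they have the
same leader.

The ordering need not depend on the group if the model also records the group
in some further variables. These are fixed by unary constraints, and no
symmetry moves them.

\begin{mytheorem}\label{p:single}
There is a single simple ordering with the following property. Given a
Boolean model and generators for a group of its variable symmetries, we can
add free variables and fixed variables in polynomial time so that the leader
of any solution can be found in quasipolynomial time.
\end{mytheorem}
\myproof
Write the standard generators of $G$ in $d(n)$ fixed variables, where $d$ is
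a polynomial, and put these variables first. We may assume that
$d(n)+n+p(n)$ is strictly increasing, so the number of variables determines
$n$. We compare the first $d(n)$ variables lexicographically, and break ties
with $\preceq_G$ for the group $G$ that they describe. If there is no such
$n$ or $G$, we use the lexicographical ordering. The result follows from
Proposition~\ref{p:main}.
\myqed

By \cite{nw13}, even this ordering is NP-hard for some group of permutations
of complete assignments. Proposition~\ref{p:single} shows that a model with
variable symmetries can always be extended so as to avoid such groups, unless
NP has quasipolynomial time algorithms.

\section{Breaking Matrix Symmetry}

Proposition~\ref{p:main} applies in particular to a matrix with
interchangeable rows and columns. Free variables do not help the orderings
studied in \cite{nw13}. If we append them after the matrix, then the
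lexicographical, Gray code and Snake-Lex orderings all compare the matrix
first, and so remain NP-hard.

We can also dispense with free variables, and use row and column symmetry
alone, if the matrix has enough spare rows and columns. An entry 1 is
{\em isolated} if it is the only 1 in its row and in its column. The
{\em core} of a 0/1 matrix is what remains when we delete the rows and
columns of its isolated entries. A matrix with an $a$ by $b$ core, where
$a,b\geq1$, is {\em padded} if it has at least $2\ell(ab)+2ab+1$ isolated
entries. Here $\ell$ is the polynomial from the proof of
Proposition~\ref{p:main}. Permuting rows and columns keeps a matrix padded.

\begin{mytheorem}\label{p:matrix}
There is a simple ordering on 0/1 matrices under which the leader of any
padded matrix, up to row and column symmetry, can be found in quasipolynomial
time. For the row-wise lexicographical ordering, the same problem is NP-hard.
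\end{mytheorem}
\myproof
Fix the dimensions of the matrix. Consider each $a$, $b$ and
$t\geq2\ell(ab)+2ab+1$ for which these dimensions are $a+t$ by $b+t$. Let
$(y,w)$ be a valid pair for the row and column group of an $a$ by $b$ matrix,
where $y$ has no isolated entry. Let $M(y,w)$ be the block diagonal matrix
formed from $y$ and a $t$ by $t$ permutation matrix. This permutation swaps
$2i-1$ and $2i$ when the $i$th bit of $w$ is 1, and fixes everything else.
Let $N(y,w)$ be zero except for its last row, which is
$1^a0\,\Lambda(y,w)\,y\,w$ followed by zeros. Each of these two matrices
determines $a$, $y$ and $w$ in polynomial time. We take the row-wise
lexicographical ordering, and exchange the positions of $M(y,w)$ and $N(y,w)$
for all such pairs. This gives a simple ordering.

A padded matrix has at least two non-zero rows, so it is lexicographically
greater than every $N(y,w)$. In the class of a padded matrix, the members
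$M(y,w)$ therefore come first. Here $y$ ranges over the class of the core,
and the members are ordered by log, then by $y$, and then by $w$. As before,
the leader is $M(y^*,w^*)$, and we can find it in quasipolynomial time.

For the second claim, we reduce from finding the lexicographical leader of an
arbitrary matrix $B$, which is NP-hard \cite{cglr96}. Append two columns of
ones to get $B'$, and add a $t$ by $t$ identity block on the diagonal, with
$t$ large enough to make the result padded. Every row of $B'$ has at least
two ones. By induction on $i\leq t$, the $i$th row of the leader is an
isolated entry in the $i$th column from the right. The remaining block is the
leader of $B'$. Its columns are sorted, so its last two are columns of ones.
Deleting them leaves the leader of $B$.
\myqed

Any proof of NP-hardness for all simple orderings must therefore break down
on padded matrices, unless NP has quasipolynomial time algorithms. We have
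not been able to remove the padding. The class of an $n$ by $n$ matrix has at
most $n!^2$ members, so the choice of a member can store only $O(n\log n)$
bits. Our bound on the length of a certificate is much larger.

\section{Conclusions}

We have shown that, once polynomially many free variables are allowed, the
choice of ordering can lower the worst case cost of breaking symmetry. Every
group of variable symmetries then has a simple ordering whose leaders can be
found in quasipolynomial time, whilst the lexicographical, Gray code and
Snake-Lex orderings stay NP-hard. One ordering serves for all groups if the
model also records the group. For row and column symmetry, an identity block
can take the place of the free variables.

These are results about complexity. The polynomials involved are far too
large for a solver, and we give no propagator for partial assignments. The
main question left open is whether the certificate can be made short enough
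to store in the order of the rows and columns of the matrix itself. That is
what our approach would need in order to refute the conjecture of Narodytska
and Walsh in its original form.

\end{document}
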